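# A Square-Root Law for Non-Monetary Rate Control Through Loss Allocation in FIFO Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*— Request losses have been proposed as a substitute for money in rate control: when its buffer overflows, a server chooses whose request to drop. This paper determines how much loss such a server can charge. We consider a first-in-first-out queue with Poisson arrivals, exponential service, buffer size $B$, and drops only at overflows. We give a closed form for the largest loss rate that can be imposed on any set of clients. At critical load, an extra request costs the system more than half a lost request, yet no policy can drop more than a fraction $2/\sqrt{\pi(B+1)}$ of any client's requests. We then give a sufficient condition for the drop-smallest-relative-loss-rate policy to reach its targets, and show that with three or more clients it can miss achievable targets. Furthermore, for $N$ identical clients with concave sublinear utilities, whose marginal utility at capacity is positive and below the cost of a loss, we locate a sharp threshold $N\sim c\sqrt B$ as $B$ and $N$ grow. Below it, the best pure Nash Equilibrium over all dropping policies is within $1/(B+1)$ of the optimal total net utility. Above it, the gap is of order $1/\sqrt B$, and we determine the constant.**

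***Index Terms*— Rate control, non-monetary mechanism, loss rate allocation, push-out buffer, ballot theorem.**

## I. INTRODUCTION

A server that cannot bill its clients can still decide who suffers from congestion. Zhao, Ray, and Hou [1] build a rate control mechanism on this observation. In its finite-buffer version, requests are served first-in-first-out (FIFO), and one request is dropped at each overflow. An allocation rule gives each client a target loss rate that makes it bear the marginal loss it causes. A policy called DropSRLR then steers the actual loss rates toward the targets. The evidence for this last step is simulation.

The design treats loss as freely transferable among clients. However, a request can be dropped only if an overflow occurs while it is in the buffer. Near capacity, overflows come in rare bursts, and FIFO service carries most requests through the buffer between bursts. These requests contribute to later losses but cannot be charged for them.

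In this paper, we ask how much loss a FIFO server can charge, and whether that is enough to control selfish clients. For Poisson arrivals and exponential service, we make the following contributions:

1) First, we find in closed form the largest loss rate that can be imposed on a set of clients, for every load and buffer size $B$. At critical load, the largest possible charge per request is of order $1/\sqrt B$, whereas the marginal loss per request exceeds $1/2$.

2) We then analyze DropSRLR. We give a sufficient condition for convergence, which differs from a condition necessary for every policy by at most a factor of two in the rate of each set of clients. With two clients, its oldest-first version reaches every achievable target. With three or more clients and $B\ge2$, no version does.

3) Furthermore, we determine the effect on Nash Equilibria. For many identical clients with concave sublinear utilities, whose marginal utility at capacity lies strictly between zero and the cost of a loss, a large buffer can discipline about $c\sqrt B$ clients, with $c$ explicit. Beyond that number, the best pure equilibrium falls short of the optimum by an explicit multiple of $1/\sqrt B$. A policy that does not know the utilities attains this value at its best equilibrium.

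Section II discusses earlier work, and Section III gives the model. Sections IV, V, and VI present the three contributions in order. Section VII gives numerical examples, and Section VIII concludes.

## II. RELATED WORK

Push-out buffers were studied extensively for ATM switches. Kröner *et al.* [2] gave procedures for computing two-class loss probabilities. Tassiulas *et al.* [3] showed that, with two classes, it is optimal to push out the low-priority cell closest to the head of the queue. Our Lemma 1 is their result in our setting. Cidon *et al.* [4] studied when a FIFO policy can fully protect one class from another. Avrachenkov *et al.* [5] used generating functions for push-out under priority service, and Kesselman *et al.* [6] treated FIFO buffers with adversarial arrivals. To our knowledge, the closed form in Theorem 1 and its square-root behavior are new.

DropSRLR is closely related to the proportional loss rate dropper of Dovrolis and Ramanathan [7], who noted that loss targets may be infeasible. We are not aware of an earlier explicit condition for its convergence in a FIFO queue.

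On the incentive side, Shenker [8] showed how the order of service can discipline selfish users. Moulin [9] and, recently, Egozcue [10] studied efficient cost sharing with monetary shares, which need not be realizable in a buffer. Dutta *et al.* [11], Gai *et al.* [12], and Gao *et al.* [13] designed dropping schemes for selfish users. Those schemes may drop before the buffer is full, which the model of [1] excludes. We borrow from [13] the idea of punishing the fastest sender, and from Clark and Fang [14] the idea of marking traffic above a quota.

Our main tools are finite-dam recursions and the ballot theorem, as in Takács [15], and fluid limits, as in Dai [16].

## III. SYSTEM MODEL

We use the loss model of [1, Sec. VII] for an M/M/1/B queue. There are $N$ clients with independent Poisson request streams of rates $\lambda_i>0$. Let $\Lambda:=\sum_i\lambda_i$, and write $\lambda_S:=\sum_{i\in S}\lambda_i$, with the same convention for other vectors. Service is FIFO and exponential, with rate normalized to $1$. The buffer starts empty and holds $B\ge1$ requests, including the one in service.

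An arrival that finds $B$ requests causes an *overflow*. A *dropping policy* then removes one of the $B+1$ requests present, possibly the one in service. There are no other drops. The policy may be randomized, and may use the rates and the whole history.

We generate service completions from a unit-rate Poisson process. The buffer occupancy and the overflow times are then the same under all policies. The blocking probability and the total loss rate are

$$P_B(\Lambda)=\frac{1}{\sum_{j=0}^B\Lambda^{-j}},\qquad L(\Lambda)=\Lambda P_B(\Lambda).$$

Both increase with $\Lambda$, as does the throughput $\Lambda-L(\Lambda)=1-1/\sum_{j=0}^B\Lambda^j$. These formulas give

$$(\Lambda-1)^+\le L(\Lambda)\le(\Lambda-1)^++\frac1{B+1}. \tag{1}$$

We work with this exact function, without the polynomial fit of [1]. Let $D_i(t)$ be the number of requests of client $i$ dropped by time $t$.

*Definition 1: A vector $[l_i]$ is* achievable *at $\boldsymbol\lambda=[\lambda_i]$ if some dropping policy has $D_i(t)/t\to l_i$ almost surely for all $i$. An allocation rule $[l_i(\cdot)]$ is achievable if $[l_i(\boldsymbol\lambda)]$ is achievable at every $\boldsymbol\lambda$.*

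Client $i$ has net utility $U_i(\lambda_i)-l_i(\boldsymbol\lambda)$. Under an achievable rule, the total net utility is $W(\boldsymbol\lambda):=\sum_iU_i(\lambda_i)-L(\Lambda)$. Let $W^*$ be its supremum.

*Definition 2: A vector $\boldsymbol\lambda$ is a (pure)* Nash Equilibrium *if no client can raise its net utility by changing only its own rate.*

## IV. ACHIEVABLE LOSS RATE ALLOCATION

In this section, we find the largest loss rate that can be placed on part of the traffic. Suppose each request is independently *marked*, so that marked requests arrive at rate $\lambda$. Let

$$\eta:=\Lambda-\lambda,\qquad s:=\lambda/\Lambda,\qquad r:=1-s.$$

*Definition 3 (Squeeze-Out [3]): At an overflow, drop the oldest marked request. If none is present, drop the arriving request, and call the overflow a* miss.

*Lemma 1 ([3]): On every sample path from an empty buffer, and at every time, squeeze-out has dropped at least as many marked requests as any other policy.*

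*Proof:* For $j$ from $0$ to the current occupancy, let $y_j$ be the number of marked requests dropped so far plus the number of marked requests among the $j$ newest present. A service deletes the last entry of $[y_j]$. An arrival replaces $y_j$, for $j\ge1$, by $y_{j-1}$ plus the indicator that the arrival is marked. Both operations preserve the coordinatewise order between two policies.

At an overflow, dropping the $k$-th newest request changes $y_j$ to $y_{j+1}$ if $k\le j$. If $k>j$, it adds to $y_j$ the indicator that the dropped request is marked. Hence the new entries satisfy

$$y_j'\le\min\{y_j+1,\;y_{B+1}\},\qquad 0\le j\le B,$$

with equality under squeeze-out. The right side is monotone in $[y_j]$, so squeeze-out dominates by induction. The entry $y_0$ gives the claim. ∎

Let $f(\lambda,\Lambda)$ be the long-run fraction of overflows that are misses under squeeze-out, so that $f(\Lambda,\Lambda)=0$. The marked loss rate is

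$$\Phi(\lambda,\Lambda):=L(\Lambda)\,\big(1-f(\lambda,\Lambda)\big).$$

Let $M_B(x)$ be the probability of at least $B+1$ successes in $2B+1$ independent trials with success probability $x$.

*Theorem 1: The maximum of $l_S$ over all achievable vectors is $\Phi(\lambda_S,\Lambda)$. For $0\le\lambda<\Lambda$,*

$$\frac1{f(\lambda,\Lambda)}=\frac{1}{1-\eta}\left[(1+\lambda-\eta)\Big(\frac{\Lambda}{\eta(1+\lambda)}\Big)^{B+1}M_B\Big(\frac{1+\lambda}{1+\Lambda}\Big)-(\Lambda-1)M_B\Big(\frac{\Lambda}{1+\Lambda}\Big)\right], \tag{2}$$

*where the case $\eta=1$ is defined by continuity.*

*Proof:* The first claim follows from Lemma 1 by marking the requests of $S$. It remains to compute $f$.

Let $K_n$ be the number of services between overflows $n-1$ and $n$. It equals the number of arrivals strictly between them. Let $K\in\{0,1,\dots,\infty\}$ be the number of down-steps that a simple random walk with up-probability $p=\Lambda/(1+\Lambda)$ makes before it first reaches $+1$. A full buffer cannot empty in fewer than $B$ services, so the variables $\min\{K_n,B\}$ are i.i.d. copies of $\min\{K,B\}$. Conditioning on the first step shows that $k(z):=\sum_nk_nz^n$, with $k_n:=\mathbb P(K=n)$, satisfies

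$$k(z)=p+(1-p)\,z\,k(z)^2. \tag{3}$$

We reveal marks only when needed. At an overflow, inspect the uninspected requests from oldest to newest, and stop at the first marked one. The inspected requests that remain are unmarked and sit at the head of the queue. The marks of the others are still i.i.d., independent of the occupancy process and of all that has been revealed.

Let $b_n$ be the number of uninspected requests just before the arrival that causes overflow $n$. The inspections can be generated by i.i.d. variables $G_n$ with $\mathbb P(G_n\ge j)=r^j$. A miss occurs exactly when $G_n>b_n$, and $(b_n-G_n)^+$ uninspected requests remain afterwards. Services remove inspected requests first, so

$$b_{n+1}=\min\{B,\;(b_n-G_n)^++K_{n+1}\}. \tag{4}$$

This finite Markov chain can reach $B$ from every state, so it has a unique stationary law. In steady state, let $\varphi_j:=\mathbb P(b_n-G_n<j)$. Then $\varphi_0=f>0$ and $\varphi_{B+1}=1$. Conditioning on whether $G_n=0$ and using (4), we get, for $0\le j\le B$,

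$$\varphi_j=r\varphi_{j+1}+s\,\mathbb P(b_n<j)=r\varphi_{j+1}+s\sum_{h=0}^{j-1}k_h\varphi_{j-h}.$$

Let $[z^j]$ denote coefficient extraction. The recursion gives

$$\frac{\varphi_{j+1}}{f}=[z^j]\,\frac1{r-z+szk(z)},\qquad 0\le j\le B. \tag{5}$$

For $j=B$, the left side is $1/f$.

Now substitute $\xi=zk(z)$. By (3), $z=\xi(1+\Lambda-\xi)/\Lambda$, and hence $r-z+s\xi=(1-\xi)(\eta-\xi)/\Lambda$. Changing variables in Cauchy's formula yields

$$\frac1f=\Lambda^{B+1}[\xi^B]\,\frac{1+\Lambda-2\xi}{(1-\xi)(\eta-\xi)(1+\Lambda-\xi)^{B+1}}.$$

For $\eta\ne1$, we have

$$\frac{1+\Lambda-2\xi}{(1-\xi)(\eta-\xi)}=\frac1{1-\eta}\left[\frac{1+\lambda-\eta}{\eta-\xi}-\frac{\Lambda-1}{1-\xi}\right].$$

Finally, for $a\in\{\eta,1\}$,

$$[\xi^B]\frac1{(a-\xi)(1+\Lambda-\xi)^{B+1}}=\sum_{j=0}^B\binom{B+j}{j}\frac{a^{j-B-1}}{(1+\Lambda)^{B+1+j}}=\frac{M_B\big(1-\frac a{1+\Lambda}\big)}{\big(a(1+\Lambda-a)\big)^{B+1}}.$$

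The last equality sums over the number $j$ of failures before success $B+1$. This proves (2). The case $\eta=1$ follows because (5) is continuous in the rates. ∎

With two clients, Theorem 1 gives the whole achievable region: $l_1+l_2=L(\Lambda)$ and $l_i\le\Phi(\lambda_i,\Lambda)$ for $i=1,2$. Intermediate points are obtained by choosing at random, in each busy period, which client to mark.

Squeeze-out sees only marks. It therefore divides marked losses among clients in proportion to their marked rates, and likewise for unmarked losses. We call this property *proportionality*.

*Corollary 1: For fixed $\Lambda$, the function $\Phi(\lambda,\Lambda)$ is nondecreasing in $\lambda$, and $\Phi(\lambda,\Lambda)/\lambda$ is nonincreasing in $\lambda$. For fixed rates, $f$ is nonincreasing in $B$.*

*Proof:* Take $\lambda<\lambda'$, and let clients 1 and 2 have rates $\lambda$ and $\lambda'-\lambda$. Marking client 1 gives the pair a loss rate of at least $\Phi(\lambda,\Lambda)$. Marking both gives client 1 the loss rate $(\lambda/\lambda')\Phi(\lambda',\Lambda)$. Theorem 1 now gives the first two claims. The coefficients in (5) do not depend on $B$ and are nondecreasing in $j$, which gives the third. ∎

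*Corollary 2: If $\Lambda\ge1$ or $B\ge4$, then*

$$\frac{\Phi(\lambda,\Lambda)}{\lambda}\le\frac{2}{\sqrt{\pi(B+1)}}\Big(1+(B+1)(\Lambda-1)^+\Big). \tag{6}$$

*Proof:* By Corollary 1, the left side is at most its limit as $\lambda\to0$. At $s=0$, the generating function in (5) has $s$-derivative $(1-zk(z))/(1-z)^2$. The limit is therefore

$$P_B(\Lambda)\sum_{n=0}^B\mathbb P(K\ge n). \tag{7}$$

At $\Lambda=1$, Eq. (3) gives $\mathbb P(K\ge n)=a_n:=\binom{2n}n4^{-n}$, and

$$\sum_{n=0}^Ba_n=2(B+1)a_{B+1}\le2\sqrt{(B+1)/\pi}.$$

Since $K$ decreases stochastically with $\Lambda$, this bound and (1) prove (6) for $\Lambda\ge1$.

For $\Lambda<1$, Eq. (3) shows that $k_n$ is $\Lambda$ times its value at load $1/\Lambda$. Thus $\mathbb P(K\ge n)\le1-\Lambda+a_n$. Using $\Lambda^{-j}\ge1+j(1-\Lambda)$, we bound (7) by

$$\frac{1-\Lambda+2/\sqrt{\pi(B+1)}}{1+B(1-\Lambda)/2}\le\max\Big\{\frac2B,\frac2{\sqrt{\pi(B+1)}}\Big\}.$$

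The second term is the larger when $B\ge4$. ∎

*Remark:* An efficient rule in the sense of [1] charges each client the marginal price $L'(\Lambda)$. At critical load this price is $L'(1)=(B+2)/(2B+2)>1/2$. By (6), the average charge per request that the server can collect at that load tends to zero as $B$ grows.

## V. PERFORMANCE OF THE DROPSRLR POLICY

In this section, we study which targets the policy of [1] reaches. Fix targets $l_i>0$ with $\sum_il_i=L(\Lambda)$.

*Definition 4 (DropSRLR [1]): At an overflow, among the clients with a request present, select the one with the smallest $D_i(t)/l_i$, breaking ties by index, and drop one of its requests.*

The restriction to clients that are present is implicit in [1], and the choice of request is left open there. We first bound how often a set of clients is present, whatever the server has done before.

Let $\Sigma_t$ be a random walk from $0$ in which each step is the sum of $\nu$ independent copies of $K$, where $\mathbb P(\nu=a)=rs^a$ for $a\ge0$. Define

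$$g(\lambda,\Lambda):=r\,\mathbb E\big[(1-\Sigma_B/B)^+\big],\qquad\Psi(\lambda,\Lambda):=L(\Lambda)\big(1-g(\lambda,\Lambda)\big), \tag{8}$$

with $g(\Lambda,\Lambda)=0$. The ballot theorem [15] states that a walk with i.i.d. nonnegative integer steps satisfies

$$\mathbb P(\Sigma_t<t\text{ for }1\le t\le B)=\mathbb E\big[(1-\Sigma_B/B)^+\big]. \tag{9}$$

Infinite steps can be truncated at $B$ without changing either side.

*Lemma 2: Almost surely, under every policy and for all $0\le t<t'$, a marked request is present at no fewer than $n(t'-t)\Psi(\lambda,\Lambda)-o(n)$ of the overflows in $[nt,nt']$.*

*Proof:* From a given overflow, read the arrivals backward, starting with the one that caused it. Let $\Gamma_j$ be the number of unmarked arrivals read before the $j$-th marked one. Let $T_j$ be the number of non-overflow arrivals read before the $(j+1)$-th overflow arrival. Call the overflow *covered* if

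$$\Gamma_j\le\min\{B,T_j\}\quad\text{for some }j\ge1. \tag{10}$$

Suppose (10) holds. The last $j+\Gamma_j$ arrivals include $j$ marked requests and at most $B$ unmarked ones. They caused at most $j-1$ overflows before the current one, so one of these marked requests has not been dropped. If it has been served, then by FIFO all $B+1$ requests present are among these arrivals, and one of them is marked. In either case a marked request is present.

Next we compute the probability of (10) with an infinite past. The walks $\Gamma$ and $T$ are independent. The steps of $T$ matter only up to truncation at $B$, so we may take them to be copies of $K$. Let $A_t:=\max\{j\ge0:\Gamma_j\le t\}$, with $\Gamma_0=T_0=0$. Then $A_0,A_1-A_0,\dots$ are i.i.d. copies of $\nu$. Condition (10) fails exactly when $A_0=0$ and $T_{A_t}<t$ for $1\le t\le B$. Given $A_0=0$, the process $T_{A_t}$ has the law of $\Sigma_t$. By (9), condition (10) has probability $1-g$.

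If we restrict (10) to $j\le J$, it depends only on the last $J$ periods between overflows, and these periods are i.i.d. Apply the strong law of large numbers for each $J$, and let $J\to\infty$. ∎

The next lemma shows that this guarantee is close to the limit in Theorem 1.

*Lemma 3: For $0<\lambda\le\Lambda$, we have $\Phi(\lambda/2,\Lambda)\le\Psi(\lambda,\Lambda)\le\Phi(\lambda,\Lambda)$.*

*Proof:* See Appendix A. ∎

*Theorem 2: Under DropSRLR, $D_i(t)/t\to l_i$ almost surely for all $i$ in each of the following cases:*

*1) $l_S\le\Psi(\lambda_S,\Lambda)$ for every nonempty proper subset $S$ of clients. The request of the selected client may be chosen arbitrarily.*

*2) $N=2$, the target is achievable, and the oldest request of the selected client is dropped.*

*Proof:* Fix a sample path on which the strong laws used below hold. The functions $D_i(nt)/(nl_i)$ are nondecreasing in $t$, and their sum with weights $l_i$ converges locally uniformly to $L(\Lambda)t$. Hence every sequence $n\to\infty$ has a subsequence along which they converge locally uniformly to Lipschitz functions $z_i$, with $z_i(0)=0$ and $\sum_il_iz_i(t)=L(\Lambda)t$. It suffices to show $z_i(t)=t$.

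Let $z:=\min_iz_i$. Take $t>0$ at which $z$ and all $z_i$ are differentiable, and let $S:=\{i:z_i(t)=z(t)\}$. Then $z_i'(t)=z'(t)$ for $i\in S$. If $S$ contains all clients, then $z'(t)=1$. Otherwise, on a neighborhood of $t$ and for all large $n$, the policy selects clients in $S$ ahead of all others.

In case 1), it therefore drops from $S$ whenever $S$ is present. Lemma 2 gives $l_Sz'(t)\ge\Psi(\lambda_S,\Lambda)\ge l_S$.

In case 2), it matches squeeze-out with $S$ marked on every complete busy period in that neighborhood. The incomplete periods contribute $o(n)$. Theorem 1 gives $l_Sz'(t)\ge\Phi(\lambda_S,\Lambda)\ge l_S$.

Thus $z'\ge1$ almost everywhere, and $z_i(t)\ge t$ for all $i$. The weighted sum forces equality. ∎

*Remark:* Every policy needs $l_S\le\Phi(\lambda_S,\Lambda)$ for all $S$. By Lemma 3, DropSRLR succeeds if $l_S\le\Phi(\lambda_S/2,\Lambda)$ for all proper $S$. Some gap between the achievable targets and those that DropSRLR reaches is unavoidable.

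*Proposition 1: Let $N\ge3$ and $B\ge2$. At every $\boldsymbol\lambda$ there is an achievable target that DropSRLR almost surely misses, however it chooses among the selected client's requests.*

*Proof:* Let the target be the loss vector of squeeze-out with $S=\{2,\dots,N\}$ marked. By Lemma 1, DropSRLR never drops more from $S$ than squeeze-out in any busy period. At the start of a busy period, consider which of clients 1, 2, and 3 it would select first.

If it is client 1, consider one arrival from client 2, then $B$ arrivals from client 1, then $B$ services. Squeeze-out drops one request of $S$, and DropSRLR drops none.

If it is client 3, consider one arrival from client 2, $B-1$ from client 1, and one from client 3. Follow these by one service, two arrivals from client 1, and $B$ services. Squeeze-out drops both requests of $S$. DropSRLR drops the request of client 3 and serves that of client 2. The case of client 2 is symmetric.

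Given the past, the relevant sequence has probability bounded away from zero. DropSRLR therefore falls behind in a positive fraction of busy periods, and its loss rate on $S$ stays below $l_S$. ∎

## VI. RATE CONTROL AT NASH EQUILIBRIUM

### A. Bounds for Arbitrary Utilities

By Corollary 2, a small client can be deterred from sending more only if the system is already overloaded.

*Proposition 2: Let $B\ge4$, and let $\boldsymbol\lambda$ be a Nash Equilibrium of an achievable rule. If some client has $U_i(2\lambda_i)-U_i(\lambda_i)\ge a\lambda_i$, then*

$$L(\Lambda)\ge\frac{a\sqrt\pi}{4\sqrt{B+1}}-\frac1{B+1}-\lambda_i.$$

*Proof:* Doubling the rate is not profitable, so $a\lambda_i\le\Phi(2\lambda_i,\Lambda+\lambda_i)$. Apply (6), and use $(\Lambda+\lambda_i-1)^+\le L(\Lambda)+\lambda_i$. ∎

Conversely, an overload of order $1/\sqrt B$ is enough for the server to reach the excess traffic.

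*Lemma 4: Let $\delta:=\Lambda-1>0$. Then*

$$f(\delta,\Lambda)\le g(\delta,\Lambda)\le\frac1{\delta\sqrt{2B}}, \tag{11}$$

$$\Phi(\lambda,\Lambda)\ge\min\{\lambda,\delta\}\Big(1-\frac1{\delta\sqrt{2B}}\Big). \tag{12}$$

*Proof:* By (3), $K$ has mean $1/\delta$ and variance $\Lambda(\Lambda+1)/\delta^3$. When $\lambda=\delta$, we have $r=1/\Lambda$, and $\nu$ has mean $\delta$ and variance $\delta\Lambda$. A step of $\Sigma$ then has mean $1$ and variance $2\Lambda^2/\delta^2$. The expected positive part of a centered variable is at most half its standard deviation. With (8) and Lemma 3, this gives (11). By (1), inequality (12) follows for $\lambda=\delta$, and Corollary 1 extends it to all $\lambda$. ∎

*Definition 5 (Quota Policy): Given quotas $q_i>0$ with $\sum_iq_i\le1$, mark each request of client $i$ independently with probability $(1-q_i/\lambda_i)^+$, and apply squeeze-out.*

*Theorem 3: Let $\varepsilon_B:=1/\sqrt{2B}+1/(B+1)$. Under the quota policy, a client with $\lambda_i\le q_i$ loses at most a fraction $\varepsilon_B$ of its requests, whatever the other rates are. Hence every equilibrium, pure or mixed, has expected total net utility at least $\sum_iU_i(q_i)-\varepsilon_B$.*

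*Proof:* The unmarked rate satisfies $\eta\le1$. By proportionality and Lemma 3, such a client loses a fraction

$$\frac{L(\Lambda)f}{\eta}\le\frac{L(\Lambda)g}{\eta}=P_B(\Lambda)\,\mathbb E\big[(1-\Sigma_B/B)^+\big].$$

For $\Lambda\le1$, this is at most $1/(B+1)$. For $\Lambda>1$, the expectation is nonincreasing in the marked rate, which is at least $\delta$. The fraction is then at most $L(\Lambda)g(\delta,\Lambda)\le\varepsilon_B$, by (1) and (11). Each client can therefore secure $U_i(q_i)-q_i\varepsilon_B$. Summing over clients completes the proof. ∎

We do not claim that the quota policy always has a pure equilibrium.

### B. The Exact Gap for Identical Clients

We now assume $U_i(\lambda_i)=u(N\lambda_i)/N$ for all $i$, where $u$ is a fixed concave, increasing, continuously differentiable function on $(0,\infty)$ with

$$v:=u'(1)\in(0,1),\qquad\lim_{x\to\infty}u(x)/x=0. \tag{13}$$

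By concavity and (1), every rate vector satisfies

$$W(\boldsymbol\lambda)\le u(1)-(1-v)(\Lambda-1)^+-v(1-\Lambda)^+. \tag{14}$$

Comparing with the equal rates $1/N$, we get

$$u(1)-\frac1{B+1}\le W^*\le u(1). \tag{15}$$

In particular, the loss rate at the optimum is $O(1/B)$. Also, with quotas $1/N$, every equilibrium of the quota policy is within $\varepsilon_B$ of $W^*$.

Let $\Delta(B,N)$ be the infimum of $W^*-W(\boldsymbol\lambda)$ over all achievable rules and all their pure Nash Equilibria. The rules may depend on $u$ and need not be continuous. To describe $\Delta$, let $m(x):=\frac12(1+\operatorname{erf}(x/2))$ and

$$w(\theta,\gamma):=\frac{(2\gamma-\theta)e^{\gamma(\gamma-\theta)}m(2\gamma-\theta)-\theta\,m(\theta)}{\gamma-\theta},\qquad\phi(\theta,\gamma):=\frac{\theta^+}{\gamma}\Big(1-\frac1{w(\theta,\gamma)}\Big).$$

*Lemma 5: The functions $w$ and $\phi$ extend continuously to all $\theta\in\mathbb R$ and $\gamma\ge0$. If $\Lambda=1+\theta/\sqrt B$ and $\lambda=\gamma/\sqrt B>0$, then, as $B\to\infty$,*

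$$f(\lambda,\Lambda)\to1/w(\theta,\gamma),\qquad\Phi(\lambda,\Lambda)/\lambda\to\phi(\theta,\gamma),$$

*uniformly for bounded $(\theta,\gamma)$. For each $\gamma\ge0$, the function $\phi(\cdot,\gamma)$ is positive and strictly increasing on $(0,\infty)$.*

*Proof:* See Appendix B. ∎

*Definition 6 (DropLeader): If one client has a strictly higher rate than all others, mark its requests and apply squeeze-out. Otherwise, always drop the arriving request.*

Let $\gamma_c>0$ be the unique solution of

$$w(0,\gamma_c)=e^{\gamma_c^2}(1+\operatorname{erf}\gamma_c)=\frac1{1-v}. \tag{16}$$

*Theorem 4: Consider identical clients satisfying (13), and let $B,N\to\infty$.*

*1) If $\liminf\sqrt B/N>\gamma_c$, then $\Delta(B,N)\le1/(B+1)$ for all large $B$.*

*2) If $\sqrt B/N\to\gamma\in[0,\gamma_c)$, then*

$$\sqrt B\,\Delta(B,N)\to(1-v)\,\theta^*,$$

*where $\theta^*\in(0,\infty)$ is the smallest $\theta$ such that*

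$$(1+d)\,\phi\big(\theta+\gamma d,\;\gamma(1+d)\big)\ge u(1+d)-u(1)\quad\text{for all }d>0. \tag{17}$$

*In both cases, the upper bound is attained by equilibria of DropLeader, asymptotically in case 2).*

*Proof:* See Appendix C. ∎

*Remark:* The gap comes from FIFO service. Suppose the leader's requests could instead receive the lowest preemptive priority for both service and space, in the spirit of [8]. The other clients would then see an M/M/1/B queue of their own. For $N\ge3$, no unilateral deviation from the symmetric optimum would raise their losses. A profitable deviation would push $W$ above $W^*$, so the optimum would be an equilibrium for every $B$.

## VII. NUMERICAL EXAMPLES

Table I evaluates our formulas at critical load. Its third column is (7), the supremum over client rates and policies of the fraction of a client's requests that is dropped.

TABLE I. CHARGES PER REQUEST AT $\Lambda=1$

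| $B$ | Blocking probability | Largest possible charge | Marginal loss $L'(1)$ |
|---|---|---|---|
| 10 | 0.091 | 0.336 | 0.545 |
| 100 | 0.0099 | 0.112 | 0.505 |
| 1000 | 0.0010 | 0.036 | 0.500 |

The shortfall is mild at $B=10$, the buffer size of the main loss simulations in [1], and it widens as the buffer grows.

Up to normalization and small differences in weights, those simulations use $u(x)=\frac12\ln x$. For this utility, (16) gives $\gamma_c\approx0.515$, so the threshold is $N\approx1.94\sqrt B$. When $N\gg\sqrt B$, condition (17) reduces to $\phi(\theta,0)\ge1/(2e)$, where, for $\theta\ge0$,

$$\phi(\theta,0)=1-(2+\theta^2)\,m(-\theta)+\theta e^{-\theta^2/4}/\sqrt\pi.$$

This gives $\theta^*\approx0.176$ and an asymptotic gap of about $0.088/\sqrt B$.

## VIII. CONCLUSIONS

We have computed the largest loss rate that a FIFO M/M/1/B server, dropping only at overflows, can impose on any set of clients. We have also given a convergence guarantee for DropSRLR and shown that it can miss achievable targets. For identical clients satisfying (13), the best pure equilibrium has a sharp threshold at $\sqrt B/\gamma_c$ clients, beyond which a gap of order $1/\sqrt B$ is unavoidable. Two problems remain open: the exact achievable region for three or more clients, which we have bounded from both sides, and the extension to non-exponential service.

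## APPENDIX A
## PROOF OF LEMMA 3

Squeeze-out drops a marked request whenever one is present, so Lemma 2 gives $\Psi\le\Phi$. For the other inequality, we show $f(\lambda,\Lambda)\ge g(2\lambda,\Lambda)$ when $2\lambda<\Lambda$. The case $2\lambda=\Lambda$ is trivial.

Take a two-sided stationary version of (4), with the $K_n$ replaced by copies of $K$. Let $\Gamma_j:=G_0+\dots+G_{1-j}$ and $T_j:=K_0+\dots+K_{1-j}$. By (4), the inequality $b_n<x$ holds if $x>B$. It also holds if $x>K_n$ and $b_{n-1}<x-K_n+G_{n-1}$. Iterating from $x=G_0$, we find that overflow $0$ is a miss if, for some $j\ge1$,

$$\Gamma_i>T_i\ \text{ for }1\le i<j,\qquad\Gamma_j>B+T_{j-1}. \tag{18}$$

Define $A_t$ as in Lemma 2, and condition on $A_0=0$, which has probability $r$. Write $\Sigma_t=T_{A_t}$, and let $\Sigma_t'$ be the sum of steps $B+1,\dots,B+t$ of this walk. Suppose that

$$\Sigma_t+\Sigma_t'<t\quad\text{for }1\le t\le B. \tag{19}$$

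Then $\Sigma_{2B}<B$, and $\Sigma_t<t$ for $1\le t\le2B$. Take $j=A_{2B}+1$. For $1\le i<j$, the number $t=\Gamma_i$ lies in $[1,2B]$, so $T_i\le\Sigma_t<\Gamma_i$. Moreover, $\Gamma_j>2B>B+T_{j-1}$. Hence (18) holds, and $f$ is at least $r$ times the probability of (19).

Each step of $\Sigma+\Sigma'$ is a sum of $\nu+\nu'$ copies of $K$, where $\nu'$ is an independent copy of $\nu$. We have

$$\mathbb P(\nu+\nu'\ge a)=s^a(1+ar)\le(2s)^a.$$

These steps are therefore stochastically dominated by those of the walk for marked rate $2\lambda$. Since $r\ge1-2s$, Eqs. (8) and (9) give $f(\lambda,\Lambda)\ge g(2\lambda,\Lambda)$. ∎

## APPENDIX B
## PROOF OF LEMMA 5

The beta integral for binomial tails gives

$$M_B\Big(\frac{1+y}2\Big)=\frac12+\frac{(2B+1)a_B}2\int_0^y(1-t^2)^B\,dt.$$

Since $a_B\sim1/\sqrt{\pi B}$, at $y=x/(2\sqrt B)$ this converges to $m(x)$, locally uniformly for complex $x$. Also, $\eta(1+\lambda)=\Lambda-\lambda(1-\eta)$, so the power in (2) converges to $e^{\gamma(\gamma-\theta)}$.

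Let $w_B(\theta,\gamma)$ denote the right side of (2). On any bounded polydisc and for large $B$, the function $(\gamma-\theta)w_B$ is holomorphic, vanishes at $\gamma=\theta$, and converges uniformly to the numerator of $w$. By the maximum principle in $\gamma$, we get $w_B\to w$ locally uniformly, and $w$ is entire. Since $w_B(\theta,0)=1$, the same argument applies to $(w_B-1)/\gamma$.

For real $\theta$ and $\gamma\ge0$, we have $w_B\ge1$, and (1) gives $\sqrt B\,L(\Lambda)\to\theta^+$. The continuity and convergence claims now follow from

$$\frac{\Phi(\lambda,\Lambda)}{\lambda}=\sqrt B\,L(\Lambda)\,\frac{w_B-1}{\gamma\,w_B}.$$

Fix $\theta>0$. By Corollary 1, $\phi$ is nonincreasing in $\gamma$. It is positive for large $\gamma$, because $w\to\infty$, and so it is positive for all $\gamma\ge0$.

For $c\ge1$, compare buffer sizes $B$ and $\lceil c^2B\rceil$ at the same rates. Corollary 1 gives $w(c\theta,c\gamma)\ge w(\theta,\gamma)$ in the limit. Therefore

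$$\phi(c\theta,\gamma)\ge\phi(c\theta,c\gamma)\ge\phi(\theta,\gamma),$$

first for $\gamma>0$ and then for $\gamma=0$ by continuity. On $(0,\infty)$, the function $\phi(\cdot,\gamma)$ is thus nondecreasing, positive, and real-analytic, with limit $0$ at $0$. Hence it is strictly increasing. ∎

## APPENDIX C
## PROOF OF THEOREM 4

*Downward deviations.* Under DropLeader, consider equal rates $\Lambda/N$ with $\Lambda\to1$ and $N\ge3$. If one client lowers its rate by $\epsilon$, there is still no leader. Since the throughput is increasing, $L'\le1$, and so $P_B'(x)\le1/x$. The client's loss rate therefore falls by at most

$$\epsilon P_B(\Lambda)+\frac\Lambda N\big(P_B(\Lambda)-P_B(\Lambda-\epsilon)\big)\le\epsilon\Big(P_B(\Lambda)+\frac1{N-1}\Big).$$

Its utility falls by at least $\epsilon u'(\Lambda)$. The last bracket tends to $0$, while $u'(\Lambda)\to v$. Thus only upward deviations matter for large $B$.

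*Proof of part 1).* Fix $\gamma>\gamma_c$ with $1/N\ge\gamma/\sqrt B$ for large $B$. For $t\ge0$, the identity $e^{\gamma(t+\gamma)}m'(t+2\gamma)=m'(t)$ gives

$$\gamma\frac{d}{dt}w(t,t+\gamma)=\big(1+\gamma(t+2\gamma)\big)e^{\gamma(t+\gamma)}m(t+2\gamma)-m(t)+2\gamma m'(t)>0.$$

Hence $1/w(t,t+\gamma)\le1/w(0,\gamma)<1-v$.

Start from the rates $1/N$, and let one client add $\epsilon=t/\sqrt B$. The miss fraction becomes $f(1/N+\epsilon,1+\epsilon)$. For $t\le2/(1-v)$, Corollary 1 and Lemma 5 bound it by $1/w(0,\gamma)+o(1)$. For larger $t$, Corollary 1 and (11) bound it by $(1-v)/2$. So there is $\kappa>0$ such that, for large $B$ and all $\epsilon>0$, the deviating client has loss rate at least

$$(v+\kappa)L(1+\epsilon)\ge v\epsilon+\kappa L(1).$$

Its utility rises by at most $v\epsilon$, and its previous loss rate was $L(1)/N$. The rates $1/N$ are therefore an equilibrium once $N\ge1/\kappa$. The claim follows from (15).

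*Existence and positivity of $\theta^*$.* Now let $\sqrt B/N\to\gamma<\gamma_c$. The set of $\theta$ satisfying (17) is closed. By (12), $\phi(\theta,\gamma')\ge1-1/(\sqrt2\,\theta)$ whenever $\theta>0$ and $\theta\ge\gamma'$. Since $u(1+d)-u(1)\le vd$, the set contains all large $\theta$.

It contains no $\theta<0$, because the left side of (17) then vanishes for small $d$. The same argument excludes $\theta=0$ when $\gamma=0$. If $\theta=0$ and $\gamma>0$, dividing (17) by $d$ and letting $d\to0$ gives $1-1/w(0,\gamma)\ge v$, contrary to $\gamma<\gamma_c$. Thus $\theta^*$ exists and is positive.

*Lower bound in part 2).* Take any sequence of achievable rules and equilibria along which $\sqrt B(W^*-W)$ has a finite limit. By (14) and (15), $\sqrt B(\Lambda-1)$ is bounded. Pass to a subsequence on which it converges to some $\theta$.

Fix $d>0$, and choose a client whose rate is at most $\Lambda/N$. This client does not gain by adding $d/N$. Concavity, Theorem 1, and Corollary 1 give

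$$u(\Lambda+d)-u(\Lambda)\le N\,\Phi\Big(\frac{\Lambda+d}N,\;\Lambda+\frac dN\Big). \tag{20}$$

By Lemma 5, the limit of (20) is (17). Hence $\theta\ge\theta^*$. By (14) and (15), the limit of $\sqrt B(W^*-W)$ is at least $(1-v)\theta^*$.

*Upper bound in part 2).* Fix $\theta>\theta^*$, and consider DropLeader at equal rates with $\Lambda=1+\theta/\sqrt B$. Let $F_B(d)$ denote the right side of (20). A client that adds $d/N$ has loss rate exactly $F_B(d)/N$. Since $\Lambda\ge1$, it suffices to show that, for large $B$,

$$F_B(d)\ge u(1+d)-u(1)+L(\Lambda)\quad\text{for all }d>0. \tag{21}$$

If $d/N\ge2/\sqrt B$, then (12) gives $F_B(d)\ge d/2$. Otherwise, the scaled parameters of Lemma 5 lie in $[\theta,\theta+2]\times[0,\gamma+3]$, where $\phi$ has a positive minimum. Thus there is $c>0$ with $F_B(d)\ge cd$ for all $d$ and all large $B$. By (13) and $L(\Lambda)\to0$, inequality (21) holds for all $d$ above some fixed $d_0$.

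On $[0,d_0]$, the function $F_B$ converges uniformly to the left side of (17). Since $\theta>\theta^*$, Lemma 5 shows that this limit is strictly larger than $u(1+d)-u(1)$ on the whole interval, including at $d=0$. By compactness, (21) holds there too for large $B$.

The equal rates are therefore an equilibrium. By (1), their total net utility is

$$u(\Lambda)-L(\Lambda)=u(1)-\frac{(1-v)\theta+o(1)}{\sqrt B}.$$

Using (15) and letting $\theta\downarrow\theta^*$ completes the proof. ∎
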